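# The Limiting Error Law of Non-Adaptive Optimization with Renewal Designs for a Class of Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the error made when the minimum of a one-dimensional diffusion on the unit interval is approximated by the smallest of $n$ non-adaptive observations. The diffusion coefficient is positive and Lipschitz, and the drift is measurable with linear growth. The sites form a normalized renewal sequence, transformed by the quantile function of an almost everywhere positive density; this covers both independent sampling and quantile grids. We find the limiting distribution of the normalized error explicitly, using an identity of Spitzer's type that is exact for Brownian motion at every sample size. A special case is a formula for the Asmussen–Glynn–Pitman limit law. Moments converge if the density is bounded away from zero and the spacings have enough moments. The limiting error of a quantile grid is stochastically smaller than that of independent sampling from the same density.

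*Key words and phrases.* Global optimization, average-case error, diffusion processes, Spitzer's identity.

## 1 Introduction

A non-adaptive method for minimizing a random function chooses its observation sites without looking at the function and reports the smallest value found. Our subject is the distribution of its error when the function is the path of a diffusion.

For Brownian motion, Ritter [17] proved that the best mean error is of order $n^{-1/2}$. Calvin [4, 5] and Al-Mharmah and Calvin [1] studied the constants for grids and for random sites. Calvin and Glynn [6, 7] showed that for independent sites the normalized error has the limiting distribution function $\tanh^2(\sqrt2 z)$. The main result of [6], Theorem 9, establishes this for diffusions with Lipschitz coefficients and smooth sampling densities. Convergence of the unconditional mean, on which their optimal density rests, is left there as a uniform integrability hypothesis.

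Less is known for other designs. Asmussen, Glynn and Pitman [2] proved that the normalized error of the uniform grid for Brownian motion converges to the minimum $W$ of a two-sided Bessel process over a randomly shifted lattice. Dieker and Lagos [10] and Ivanovs [12] extended this representation. It is remarked in [6] that no formula for the law of $W$ was available, and we know of none in later work. Pitman and Tang [15, 16] described the limiting order statistics of sampled Brownian motion, with explicit laws for Poisson sampling. Janssen and van Leeuwaarden [13] treated expected maxima under Erlang sampling. For diffusions, the grid theorem of [6] requires a constant diffusion coefficient. Thøstesen [19] obtained the local Bessel limit for continuous diffusion coefficients, but left the convergence of the grid error open.

Our purpose is to extend the theorem of Calvin and Glynn from independent sites, which correspond to exponential spacings, to positive independent spacings with any common law of mean one. The limit remains explicit. If $S_k$ is Brownian motion observed at the renewal times, the limiting distribution function is
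$$
\exp\Big\{-\sum_{k\ge1}\frac1k\,P\Big(\min_{0\le j\le k}\big|S_j-\tfrac12S_k\big|>z\Big)\Big\}.
$$
Constant spacings give the law of $W$. We assume a positive Lipschitz diffusion coefficient, a measurable drift of linear growth, and an almost everywhere positive density. For densities bounded away from zero and spacings with enough moments we also prove convergence of moments. This verifies the uniform integrability hypothesis of [6] for such densities.

All comparisons between designs refer to limits as $n\to\infty$, and optimality is meant within the class of designs just described.

Section 2 fixes the assumptions. Section 3 contains the exact Brownian identity and an estimate for the path after its minimum. The main result, Theorem 5, is proved in Section 4, where it is applied to the choice of a design.

## 2 Notation and Background

Let $X$ solve
$$
dX(t)=b(X(t))\,dt+\sigma(X(t))\,dB(t),\qquad X(0)=x_0, \tag{1}
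$$
where $B$ is a standard Brownian motion, $b$ is Borel, $\sigma>0$, and
$$
|\sigma(x)-\sigma(y)|\le K|x-y|,\qquad |b(x)|+\sigma(x)\le K(1+|x|). \tag{2}
$$
The solution exists and is unique in law, and it is strong Markov. For all $r>0$ and $s,t\in[0,1]$,
$$
E\max_{[0,1]}|X|^r<\infty,\qquad E|X(t)-X(s)|^r\le C|t-s|^{r/2}; \tag{3}
$$
see [14], Sections 5.3 and 5.5. The value of $C$ may change from line to line. Write $M$ for the minimum of $X$ on $[0,1]$ and $T$ for its location.

Let $D_1,D_2,\dots$ be independent of each other and of $X$ and $B$, with a common law $F$ on $(0,\infty)$. Put $\tau_0=0$ and $\tau_k=D_1+\dots+D_k$. Let $h$ be a probability density on $[0,1]$ that is positive almost everywhere, with distribution function $H$. The *renewal design* $(F,h)$ and its error are
$$
t_i=H^{-1}(\tau_i/\tau_{n+1}),\quad 1\le i\le n,\qquad \Delta_n=\min_{1\le i\le n}X(t_i)-M. \tag{4}
$$
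If $F$ is exponential, the $t_i$ are the order statistics of $n$ independent draws from $h$. If $D_i\equiv1$, they form the *quantile grid* of $h$.

The limit laws will be expressed through the symmetric random walk $S_k=B(\tau_k)$ and the variables
$$
Y_k=\min_{0\le j\le k}\big|S_j-\tfrac12S_k\big|,\qquad J_k(z)=\#\big\{1\le j\le k:\big|S_j-\tfrac12S_k\big|\le z\big\}.
$$

Let $R$ be a two-sided Bessel process: $(R(t))_{t\ge0}$ and $(R(-t))_{t\ge0}$ are independent 3-dimensional Bessel processes started at $0$. When $F$ has finite mean, let $\Pi$ be the stationary renewal process on $\mathbb R$ with spacing law $F$, independent of $R$. For $D_i\equiv1$ we have $\Pi=U+\mathbb Z$ with $U$ uniform on $(0,1)$, and the variable of [2] is $W=\min_{k\in\mathbb Z}R(U+k)$.

We use two classical facts. Given that Brownian motion on $[0,1]$ has its minimum at $t$, the fragments on the two sides, viewed from the minimum, are independent meanders of lengths $t$ and $1-t$ (Denisov [8]). The law of a meander is absolutely continuous with respect to that of a 3-dimensional Bessel process of the same length (Imhof [11]).

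Set $L(x)=\int_{x_0}^x dv/\sigma(v)$. By (2), this is an increasing bijection of $\mathbb R$.

**Lemma 1** *Under a probability $Q$, let $T$ be uniform on $(0,1)$, let $T$, $R$ and $(D_i)$ be independent, and define $X$ by*
$$
L(X(t))=R(t-T)-R(-T),\qquad 0\le t\le1.
$$
*There is a density $\rho_0(X)$ such that, under $P=\rho_0(X)\,Q$, the process $X$ has the law of the solution of (1).*

**Proof:** Let $X$ solve (1). Since $L'$ is locally Lipschitz, Itô's formula shows that $L(X)$ has diffusion coefficient $1$ and the locally bounded drift $(b/\sigma-\sigma'/2)\circ L^{-1}$. It does not explode. By Girsanov's theorem and localization, its law on $[0,1]$ is absolutely continuous with respect to Wiener measure. The claim now follows from the arcsine law and the two facts above. ∎

In particular, the minimizer $T$ of the diffusion is almost surely unique and has a density.

## 3 Path Decompositions

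We first determine the exact law of the Brownian error
$$
\delta_n=\min_{0\le k\le n}S_k-\min_{0\le t\le\tau_n}B(t).
$$
The reflection principle turns this into a question about a walk that avoids an interval, and we then vary the length of the interval. That step is a probabilistic form of the Szegő–Krein recursion (see [9]), in the spirit of Baxter's work on fluctuations [3]. The final step adapts the cyclic shifts of Spitzer [18] by adding a change of sign.

**Theorem 2** *For every law $F$ on $(0,\infty)$, $z>0$ and $0\le s<1$,*
$$
\sum_{n\ge0}s^nP(\delta_n\le z)=\exp\Big\{\sum_{k\ge1}\frac{s^k}{k}P(Y_k\le z)\Big\}. \tag{5}
$$

**Proof:** Let
$$
a_n=P\big(S_k\ge0\text{ for }k\le n,\ B>-z\text{ on }[0,\tau_n]\big).
$$
The walk attains its minimum at an almost surely unique index $j$, and $P(\delta_n=z)=0$. Splitting the path at $\tau_j$ and reversing the first part gives
$$
P(\delta_n\le z)=\sum_{j=0}^na_ja_{n-j}. \tag{6}
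$$

With the convention $\operatorname{sgn}0=1$, define
$$
w_n(\ell)=E\big[\operatorname{sgn}S_n;\ S_k\notin(-\ell,0)\text{ for }1\le k\le n\big],\qquad w(\ell)=\sum_{n\ge0}s^nw_n(\ell).
$$
If $B$ hits $-z$ by time $\tau_n$, reflect it from the hitting time onward. This preserves the event that the walk avoids $(-2z,0)$, and on that event it reverses $\operatorname{sgn}S_n$. Such paths therefore contribute zero to $w_n(2z)$. The other paths contribute $a_n$. By (6),
$$
\sum_{n\ge0}s^nP(\delta_n\le z)=w(2z)^2. \tag{7}
$$

To compute $w$, introduce the absolutely continuous measures
$$
\mu_j(dv)=P\big(-S_j\in dv,\ S_k\notin(S_j,0)\text{ for }k<j\big),\qquad v>0,\ j\ge1.
$$
Symmetry gives $w_n(0)=0$ for $n\ge1$. The difference $w_n(0)-w_n(\ell)$ is the expectation of $\operatorname{sgn}S_n$ on the event that the walk visits $(-\ell,0)$ by time $n$. Split this event according to the index $j$ and the value $-v$ of the largest negative term among $S_1,\dots,S_n$.

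The first $j$ steps contribute $\mu_j(dv)$. The sequence $S'_k=S_j-S_{j+k}$ is an independent copy of the walk, and $S_{j+k}\notin(-v,0)$ if and only if $S'_k\notin(-v,0)$. When this holds for all $k\le n-j$, we have $\operatorname{sgn}S_n=-\operatorname{sgn}S'_{n-j}$, including when $j=n$. Hence
$$
w_n(\ell)=\sum_{j=1}^n\int_0^\ell w_{n-j}(v)\,\mu_j(dv),\qquad n\ge1.
$$
Thus the bounded function $w$ satisfies $w(\ell)=1+\int_0^\ell w\,d\mu$, where $\mu=\sum_ks^k\mu_k$ is finite and absolutely continuous. It follows that
$$
w(\ell)=\exp\Big\{\sum_{k\ge1}s^k\mu_k(0,\ell)\Big\}. \tag{8}
$$

Fix $k$, let $\xi_1,\dots,\xi_k$ be the steps of the walk, and put
$$
Z_j=S_j-\tfrac12S_k=\tfrac12(\xi_1+\dots+\xi_j-\xi_{j+1}-\dots-\xi_k).
$$
The map $(\xi_1,\dots,\xi_k)\mapsto(\xi_2,\dots,\xi_k,-\xi_1)$ preserves the law of the steps. It sends $(Z_1,\dots,Z_k)$ to $(Z_2,\dots,Z_k,-Z_1)$. Therefore
$$
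\text{the law of }(|Z_1|,\dots,|Z_k|)\text{ is invariant under cyclic shifts.} \tag{9}
$$
These $k$ numbers are almost surely distinct, and their minimum is $Y_k$ because $Z_0=-Z_k$. No $S_j$ lies strictly between $0$ and $S_k$ exactly when $|Z_k|$ is the smallest of them. By symmetry and (9),
$$
\mu_k(0,2z)=\tfrac12P(|Z_k|=Y_k\le z)=\frac1{2k}P(Y_k\le z).
$$
Substituting this in (8) and (7) proves (5). ∎

To control moments for a diffusion, we need to know how fast it can rise after its minimum. Put
$$
\omega(u)=\max\{X(t)-M:\ T\le t\le\min(T+u,1)\}.
$$
Assumption (2) gives no uniform lower bound on $\sigma$, so we argue directly instead of estimating the density in Lemma 1.

**Lemma 3** *For each $r>0$ there is a constant $C$ such that $E\,\omega(u)^r\le Cu^{r/2}$ for all $u>0$.*

**Proof:** We may assume $u\le1$. Fix $q\ge2$ with $q>r$. Let $\Psi$ be a scale function of $X$, so that $\sigma^2\Psi''=-2b\Psi'$ almost everywhere, and let $\vartheta_c$ be the hitting time of $c$.

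For $y<x<c$, let $P^*=P_x(\,\cdot\mid\vartheta_c<\vartheta_y)$. Under this Doob transform, and until $\vartheta_c$, the drift of $X$ is $b+\kappa$, where $\kappa=\sigma^2\Psi'/(\Psi-\Psi(y))$. Put $a=1+|y|$. By (2), for almost every $v>y$,
$$
\frac{d}{dv}\big[(v-y)\sigma^2\Psi'\big]=\big[\sigma^2+2(v-y)(\sigma\sigma'-b)\big]\Psi'\le C(a+v-y)^2\Psi'.
$$
Integration from $y$ gives $(v-y)\kappa(v)\le C(a+v-y)^2$. With $V=X-y$, the drift of $V^q$ under $P^*$ is therefore at most
$$
CV^{q-2}(a^2+V^2)\le \frac Cu\big(V^q+a^qu^{q/2}\big).
$$
The constants depend only on $K$ and $q$. Gronwall's inequality for $E^*V(t\wedge\vartheta_c)^q$ on $[0,u]$, followed by Markov's inequality, yields
$$
P^*(\vartheta_c\le u)\le C\,\frac{(x-y)^q+a^qu^{q/2}}{(c-y)^q}. \tag{10}
$$

Under $P^*$, the possibly infinite time $\vartheta_y-\vartheta_c$ is independent of $\vartheta_c$. Hence $P^*(\vartheta_y>t\mid\vartheta_c)$ increases with $\vartheta_c$, whereas $1\{\vartheta_c\le u\}$ decreases. The two are negatively correlated, and so for every $t\ge0$,
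$$
P_x(\vartheta_c\le u,\ \vartheta_c<\vartheta_y,\ \vartheta_y>t)\le P^*(\vartheta_c\le u)\,P_x(\vartheta_y>t). \tag{11}
$$

Now fix $v>0$ and $0<\varepsilon<\min(v,1)$, and set $y_k=x_0-k\varepsilon$. The events $A_k=\{y_{k+1}<M\le y_k\}$, $k\ge0$, form a partition. Let $\Gamma_\varepsilon$ be the event that, for the $k$ for which $A_k$ occurs, $X$ reaches $y_{k+1}+v$ during $[\vartheta_{y_k},\min(\vartheta_{y_k}+u,1)]$.

Apply the strong Markov property at $\vartheta_{y_k}$, and then (10) and (11) with $x=y_k$, $y=y_{k+1}$, $c=y+v$ and $t=1-\vartheta_{y_k}$. This gives
$$
P(\Gamma_\varepsilon\cap A_k)\le Cv^{-q}\big(\varepsilon^q+(1+|y_{k+1}|)^qu^{q/2}\big)P(A_k).
$$
Summing over $k$ and using (3), we obtain $P(\Gamma_\varepsilon)\le Cv^{-q}(\varepsilon^q+u^{q/2})$.

As $\varepsilon\downarrow0$, the hitting time $\vartheta_{y_k}$ in the definition of $\Gamma_\varepsilon$ tends to $T$. If $\omega(u)>v$, continuity of the path shows that $\Gamma_\varepsilon$ occurs for all small $\varepsilon$. By Fatou's lemma, $P(\omega(u)>v)\le C(\sqrt u/v)^q$. Since $q>r$, the lemma follows. ∎

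## 4 Error in Approximating the Minimum

From now on $F$ has mean one. We begin by describing the path and the design near the minimizer. On the space of Lemma 1, put
$$
c_n=nh(T),\qquad R_n(t)=\sqrt{c_n}\,R(t/c_n),\qquad \Pi_n=\{c_n(t_i-T):1\le i\le n\}.
$$
Paths carry the topology of locally uniform convergence, and point configurations the vague topology.

**Lemma 4** *For every $Q$-integrable $\rho=\rho(T,R)$ and every bounded continuous $f$,*
$$
E_Q[\rho\,f(R_n,\Pi_n)]\to E_Q[\rho]\;Ef(R,\Pi).
$$

**Proof:** Let $\Pi'_n=\{\tau_i-H(T)\tau_{n+1}:1\le i\le n\}$. Then $\Pi_n$ is the image of $\Pi'_n$ under the increasing map
$$
v\mapsto c_n\big[H^{-1}\big(H(T)+v/\tau_{n+1}\big)-T\big].
$$
Almost surely $H'(T)=h(T)\in(0,\infty)$ and $\tau_{n+1}/n\to1$. These maps therefore converge to the identity locally uniformly, and we may replace $\Pi_n$ by $\Pi'_n$.

By approximation in $L^1$, it suffices to treat $\rho=\rho_1(T)\rho_2(R)$ with bounded nonnegative factors. It also suffices to treat $f=f_1(R)f_2(\Pi)$, where the factors are bounded and continuous and depend only on a bounded time window.

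By Blumenthal's zero-one law, the conditional expectation of $\rho_2(R)$ given the restriction of $R$ to $[-\varepsilon,\varepsilon]$ tends in $L^1$ to $E_Q\rho_2(R)$ as $\varepsilon\downarrow0$. Together with scaling, this gives
$$
E_Q\big[\rho_2(R)f_1(R_n)\mid T,(D_i)\big]\to E_Q\rho_2(R)\;Ef_1(R)\quad\text{a.s.}
$$

The ergodic theorem for the stationary renewal process gives
$$
\frac1t\int_0^tf_2(\{\tau_i-v:i\ge1\})\,dv\to Ef_2(\Pi)\quad\text{a.s.}
$$
Consequently
$$
\int_0^1\psi(u)\,f_2(\{\tau_i-u\tau_{n+1}:i\ge1\})\,du\to Ef_2(\Pi)\int_0^1\psi(u)\,du
$$
for step functions $\psi$, and hence for all integrable $\psi$. For fixed $u<1$, the points with $i>n$ eventually lie outside the window. Finally, $H(T)$ has a density, because $h>0$ almost everywhere. Thus $E_Q[\rho_1(T)f_2(\Pi'_n)]\to E_Q\rho_1(T)\,Ef_2(\Pi)$. The two limits together prove the lemma. ∎

Let $N_n(z)$ count the observations whose normalized distance from the minimum is at most $z$:
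$$
N_n(z)=\#\big\{1\le i\le n:\ \sqrt{nh(T)}\,(X(t_i)-M)\le z\,\sigma(M)\big\}.
$$

**Theorem 5** *Assume (1) and (2). Use the design (4), where $F$ is a law on $(0,\infty)$ with mean one and $h>0$ almost everywhere.*

*(i) The function*
$$
G_F(z)=\exp\Big\{-\sum_{k\ge1}\frac1kP(Y_k>z)\Big\},\qquad z>0, \tag{12}
$$
*is the continuous distribution function of $\Delta_F=\min_{t\in\Pi}R(t)$. For every $z>0$ and every event $A$ determined by $(X(t))_{0\le t\le1}$,*
$$
P\Big(A,\ \frac{\sqrt{nh(T)}}{\sigma(M)}\,\Delta_n\le z\Big)\to P(A)\,G_F(z). \tag{13}
$$
*In particular, $P(\sqrt n\,\Delta_n\le z)\to E\,G_F\big(z\sqrt{h(T)}/\sigma(M)\big)$.*

*(ii) For the same $z$ and $A$, and $0<\alpha<1$,*
$$
E\big[1-\alpha^{N_n(z)};A\big]\to P(A)\exp\Big\{-\sum_{k\ge1}\frac{E\alpha^{J_k(z)}-\alpha^k}{k}\Big\}. \tag{14}
$$

*(iii) Let $p>0$. If $h$ is bounded away from zero and $ED_1^q<\infty$ for some $q>p+1$, then the variables $(\sqrt n\,\Delta_n)^p$ are uniformly integrable, and*
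$$
n^{p/2}E\Delta_n^p\to E\Delta_F^p\;E\big[\sigma(M)^ph(T)^{-p/2}\big]. \tag{15}
$$

For exponential $F$, the limit in (i) is the one found in [6, 7], so $G_F(z)=\tanh^2(\sqrt2z)$ in that case. Theorem 9 of [6] also gives convergence conditionally on $(M,T,X(1))$. We use the formulation (13) because, for a grid, the position of a fixed $T$ within its cell oscillates with $n$. Part (ii) determines the limiting law of the $j$th best observation for every $j$.

The proof of (iii) needs a bound on the spacing that covers a given point.

**Lemma 6** *For $0\le u<1$, define $I$ by $\tau_{I-1}\le u\tau_{n+1}<\tau_I$. If $m>0$ and $ED_1^{2m+1}<\infty$, then*
$$
\sup_{n,u}E\big(nD_I/\tau_{n+1}\big)^m<\infty,\qquad \sup_nE\big(nD_{n+1}/\tau_{n+1}\big)^m<\infty.
$$

**Proof:** The probability of $\tau_{n+1}<n/2$ decays exponentially, and $D_i/\tau_{n+1}\le1$. This proves the second bound and reduces the first to a bound on $E[D_I^m;\tau_{n+1}\ge1]$.

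Regard $\tau_0,\dots,\tau_n$ as points on a circle of length $\ell=\tau_{n+1}\ge1$, and let $f=D_i^m$ on the arc $[\tau_{i-1},\tau_i)$. The spacings are cyclically exchangeable, so
$$
(n+1)E[D_I^m;\ell\ge1]=E\Big[\sum_{j=0}^nf(\tau_j+u\ell);\ \ell\ge1\Big].
$$
Let $\nu(x)$ be the number of points in the arc $(x-1,x]$, and let $f^*(x)$ be the maximum of $f$ on that arc. Then
$$
\sum_jf(\tau_j+u\ell)\le\int\nu(x)f^*(x+u\ell)\,dx\le\int\nu^2+\int(f^*)^2.
$$
The first integral on the right is at most the number of ordered pairs of points at circular distance at most one. This number has mean at most $2(n+1)\sum_{k\ge0}P(\tau_k\le1)$. The second integral is at most $\sum_{i\le n+1}D_i^{2m}(D_i+1)$. Both means are $O(n+1)$, uniformly in $u$. ∎

**Proof of Theorem 5:** Work on the space of Lemma 1. There $N_n(z)=\#\{t\in\Pi_n:R_n(t)\le z_n\}$, where
$$
z_n=\sqrt{c_n}\,\big[L\big(M+z\sigma(M)/\sqrt{c_n}\big)-L(M)\big]\to z\quad\text{a.s.}
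$$
Put $N(z)=\#\{t\in\Pi:R(t)\le z\}$. For fixed $a>0$, almost surely $\pm a\notin\Pi$ and $R\ne z$ on $\Pi$. So Lemma 4 and the continuous mapping theorem apply to the counts restricted to $[-a,a]$.

Under $Q$, each $R_n$ has the law of the transient process $R$. Hence $Q(\inf_{|t|>a}R_n(t)\le z+1)\to0$ as $a\to\infty$, uniformly in $n$. The same holds under $P$ by absolute continuity, so the restriction can be removed. Taking $\rho=\rho_0(X)1_A$ gives
$$
P(A,\ N_n(z)=j)\to P(A)\,P(N(z)=j),\qquad j\ge0. \tag{16}
$$
This proves (13) with $P(\Delta_F\le z)$ in place of $G_F(z)$. The law of $\Delta_F$ has no atoms, since the minimum is attained and $R(t)$ has a density for $t\ne0$.

To identify this law, take $X=B$ and $h=1$. By Brownian scaling,
$$
\delta_{n+1}\overset{\mathcal D}{=}\sqrt{\tau_{n+1}}\,\min\{\Delta_n,\ B(0)-M,\ B(1)-M\}. \tag{17}
$$
The last two entries are almost surely positive, so $\delta_n$ converges in distribution to $\Delta_F$. Multiplying (5) by $1-s$ gives
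$$
(1-s)\sum_{n\ge0}s^nP(\delta_n\le z)=\exp\Big\{-\sum_{k\ge1}\frac{s^k}kP(Y_k>z)\Big\}. \tag{18}
$$
Letting $s\uparrow1$ proves (12). Since $A$ is arbitrary in (13), we also have
$$
\sqrt n\,\Delta_n\xrightarrow{\mathcal D}\sigma(M)h(T)^{-1/2}\Delta_F, \tag{19}
$$
with $\Delta_F$ independent of $X$. This completes (i).

For (ii), keep each point of $\Pi$ independently with probability $1-\alpha$. The result is a stationary renewal process, and $1-E\alpha^{N(z)}$ is the probability that the minimum of $R$ over it is at most $z$. By scaling, (12) holds for spacing laws of any finite mean, so it applies to the thinned process.

In the $m$th term of its series, let $k$ be the original index of the $m$th retained point, and let $\Lambda\subset\{1,\dots,k\}$ be the set of retained indices. The series becomes
$$
\sum_{k\ge1}\ \sum_{\Lambda\ni k}\frac{\pi_k(\Lambda)}{|\Lambda|},\qquad
\pi_k(\Lambda)=(1-\alpha)^{|\Lambda|}\alpha^{k-|\Lambda|}\,P\big(|S_j-\tfrac12S_k|>z\text{ for }j\in\Lambda\big).
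$$
By (9), the inner sum is unchanged if the condition $\Lambda\ni k$ is replaced by $\Lambda\ni j$ for any $j\le k$. Averaging over $j$ shows that it equals
$$
\frac1k\sum_{\Lambda\ne\emptyset}\pi_k(\Lambda)=\frac{E\alpha^{J_k(z)}-\alpha^k}{k}.
$$
With (16), this proves (14).

For (iii), put $m=(q-1)/2$ and choose $r$ with $p<r<2m$. Set $t_{n+1}=1$, and let $\eta$ be the distance from $T$ to the first of $t_1,\dots,t_{n+1}$ on its right. Then
$$
\Delta_n\le\omega(\eta)+|X(1)-X(t_n)|.
$$
The function $H^{-1}$ is now Lipschitz, and the design is independent of $X$. By (3) and Lemma 6, the last term has $r$th moment $O(n^{-r/2})$. Lemma 6 also gives $P(n\eta>2^j\mid X)\le C2^{-jm}$. Hence, by Lemma 3,
$$
E\,\omega(\eta)^r\le E\,\omega(1/n)^r+C\sum_{j\ge0}2^{-jm}E\,\omega(2^{j+1}/n)^r\le Cn^{-r/2}.
$$
Thus $\sqrt n\,\Delta_n$ is bounded in $L^r$, and (15) follows from (19). ∎

Formula (15) separates the choice of $h$ from the choice of $F$. Let $\gamma_p$ be the density of the measure $E[\sigma(M)^p;T\in dt]$. Hölder's inequality gives
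$$
E\big[\sigma(M)^ph(T)^{-p/2}\big]=\int_0^1\gamma_ph^{-p/2}\,dt\ \ge\ \Big(\int_0^1\gamma_p^{2/(p+2)}\,dt\Big)^{(p+2)/2}, \tag{20}
$$
with equality for the density $h_p$ proportional to $\gamma_p^{2/(p+2)}$. For $p=1$ this is the density of [6]. If $h_p$ is not bounded away from zero, (15) still applies to $(1-\varepsilon)h_p+\varepsilon$, which comes within a factor $(1-\varepsilon)^{-p/2}$ of the bound. So the right side of (20) is always the infimum over the densities allowed in (iii).

For the mean error, the best $F$ follows from the classical formula $E\min_{k\le n}S_k=-\sum_{k=1}^nE|S_k|/(2k)$; see [18]. Suppose that $F$ has moments of all orders. By (17) and (iii), $E\delta_n\to E\Delta_F$, where
$$
\sqrt{2\pi}\,E\delta_n=2E\sqrt{\tau_n}-\sum_{k=1}^n\frac{E\sqrt{\tau_k}}k.
$$
Since $0\le\sqrt k-E\sqrt{\tau_k}\le\operatorname{Var}(D_1)/(2\sqrt k)$, we obtain
$$
\sqrt{2\pi}\,E\Delta_F=-\zeta(1/2)+\sum_{k\ge1}\frac{\sqrt k-E\sqrt{\tau_k}}k,
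$$
where $\zeta$ is the Riemann zeta function. Among these laws, constant spacing is therefore the unique minimizer.

We now look more closely at the quantile grid, for which $\Delta_F=W$. Its law is given by (12) with a standard Gaussian walk. It can also be found from a linear equation on a bounded interval, with the entire kernel
$$
g(x)=\sum_{n\ge1}\frac{e^{-x^2/2n}-1}{\sqrt{2\pi n}}=\frac1{\sqrt{2\pi}}\sum_{m\ge1}\frac{\zeta(m+\frac12)}{m!}\Big(-\frac{x^2}2\Big)^m.
$$

**Theorem 7** *For $z>0$, the equation*
$$
u_z(x)+\int_{-z}^zg(x-y)u_z(y)\,dy=x,\qquad|x|\le z, \tag{21}
$$
*has a unique odd continuous solution. This solution is nonnegative on $[0,z]$, and*
$$
P(W\le z)=2u_z(z)^2. \tag{22}
$$

**Proof:** For $0<s<1$ and $|x|\le z$, put
$$
v_s(x)=\sum_{n\ge0}s^nE\big[\operatorname{sgn}(x+S_n);\ |x+S_k|\ge z\text{ for }1\le k\le n\big].
$$
This function is odd away from $0$, and $v_s(z)=w(2z)$ in the notation of Theorem 2. Reflecting $x+B$ at its first zero shows that $v_s\ge0$ on $(0,z]$.

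Let $p_n$ be the $N(0,n)$ density. Decomposing at the last visit to $(-z,z)$ at a positive time gives
$$
v_s(x)+\int_{-z}^z\sum_{n\ge1}s^np_n(x-y)\,v_s(y)\,dy=\sum_{n\ge0}s^nE\operatorname{sgn}(x+S_n). \tag{23}
$$
Since $v_s$ is odd, the kernel may be replaced by $g_s=\sum_{n\ge1}s^n(p_n-p_n(0))$, which tends to $g$ locally uniformly as $s\uparrow1$. Also, uniformly for $|x|\le z$,
$$
E\operatorname{sgn}(x+S_n)=x\sqrt{2/(\pi n)}+O(n^{-3/2}).
$$
So $\sqrt{1-s}$ times the right side of (23) tends uniformly to $\sqrt2\,x$.

Gaussian kernels are positive definite. Hence $g_s$ and $g$ define positive semidefinite operators on the odd functions in $L^2(-z,z)$, and adding the identity gives operators whose inverses have norm at most one. Thus (21) has a unique odd solution, which is continuous, and $\sqrt{1-s}\,v_s\to\sqrt2\,u_z$ in $L^2$. By (23) the convergence is uniform. Now (7) and (18) give
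$$
P(W\le z)=\lim_{s\uparrow1}(1-s)v_s(z)^2=2u_z(z)^2. \qquad ∎
$$

For small $z$, equation (21) can be solved by iteration. The first terms are
$$
P(W\le z)=2z^2-\frac{8\,\zeta(3/2)}{3\sqrt{2\pi}}\,z^5+\frac{32\,\zeta(5/2)}{15\sqrt{2\pi}}\,z^7+O(z^8).
$$

The limiting mean error of the grid is known to be smaller than that of independent sampling [4]. The next theorem extends this comparison to the whole distribution.

**Theorem 8** *For every $z>0$, $P(W\le z)>\tanh^2(\sqrt2z)$. Consequently, under (1) and (2), and for any almost everywhere positive density $h$, the limit of $P(\sqrt n\,\Delta_n>z)$ is strictly smaller for the quantile grid of $h$ than for independent sampling from $h$.*

**Proof:** First let $z\le1/\sqrt2$. On $[0,z]$, equation (21) reads $u_z(x)+\int_0^zk(x,y)u_z(y)\,dy=x$, where
$$
k(x,y)=\sum_{n\ge1}\frac2{\sqrt{2\pi n}}\,e^{-(x^2+y^2)/2n}\sinh\frac{xy}n\ \ge0.
$$
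Since $u_z\ge0$, it follows that $u_z(y)\le y$. The inequality $\sinh t\le te^{t^2/6}$ gives
$$
k(z,y)\le\frac{2zy}{\sqrt{2\pi}}\big(\zeta(3/2)-1+e^{-z^2/2}\big).
$$
Therefore
$$
\frac{u_z(z)}z\ge1-\frac{2z^3}{3\sqrt{2\pi}}\big(\zeta(3/2)-1+e^{-z^2/2}\big)\ge1-0.46\,z^2.
$$
For the last step, note that $z(\zeta(3/2)-1+e^{-z^2/2})$ increases on $[0,1]$ and is less than $1.7$ at $z=1/\sqrt2$.

On the other hand, $x^{-1}\tanh x=\sum_{j\ge1}2/(x^2+(j-\frac12)^2\pi^2)$ is convex in $x^2$. Comparison with its chord on $[0,1]$ gives
$$
\frac{\tanh(\sqrt2z)}{\sqrt2z}\le1-2(1-\tanh1)z^2\le1-0.47\,z^2.
$$
By (22), the inequality holds in this range.

Now let $v=2z\ge\sqrt2$, and write $\phi$ and $\bar\Phi$ for the standard normal density and tail. We have $W\le\min\{R(U),R(U-1)\}$. For $t>0$ the density of $R(t)$ is $2xf_t(x)$, where $f_t(x)$ is the density at time $t$ of the Brownian passage time to $x$. Since $\int_0^1f_t(x)f_{1-t}(y)\,dt=f_1(x+y)$,
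$$
P(W>z)\le\int_z^\infty\!\!\int_z^\infty4xy(x+y)\phi(x+y)\,dx\,dy=(2-v^2)\bar\Phi(v)+2v\phi(v)=:\beta(v).
$$
At the left endpoint, $\beta(\sqrt2)=2/(e\sqrt\pi)<0.416<\cosh^{-2}1$.

Put $m=v\bar\Phi(v)/\phi(v)$. The standard bounds on Mills' ratio give $v^2/(1+v^2)\le m\le1$, so that $v^2(1-m)\le m$ and $2m\le v^2$. Hence
$$
-\frac{\beta'}\phi=2m+v^2,\qquad \frac{v\beta}\phi=2m+v^2+v^2(1-m)\le\frac54(2m+v^2).
$$
It follows that
$$
-\frac{\beta'}\beta\ge\frac45v>v\tanh1\ge\sqrt2\tanh(v/\sqrt2).
$$
Thus $\beta(v)\cosh^2(v/\sqrt2)$ decreases on $[\sqrt2,\infty)$ and stays below one, which proves the inequality in the remaining range. The last assertion follows from Theorem 5(i). ∎

As an example, for Brownian motion $\gamma_p$ is the arcsine density. Then $h_p$ is the Beta$(a,a)$ density with $a=(p+1)/(p+2)$, which is bounded away from zero. Its quantile grid satisfies
$$
n^{p/2}E\Delta_n^p\to\frac{\mathcal B(a,a)^{(p+2)/2}}\pi\int_0^\infty pz^{p-1}\big(1-2u_z(z)^2\big)\,dz,
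$$
where $\mathcal B$ is the beta function. By (20) and Theorem 8, for every $p>0$ this is strictly below the limit for independent sampling from any density bounded away from zero. For $p=1$ it is about $0.5457$, against $0.6623$ for the best independent sampling.
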